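# Sample-optimal quantum identity testing needs magic: the limit of joint Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that $\tilde\Theta(2^{3n/2}/\epsilon^2)$ copies are necessary and sufficient to decide whether two $n$-qubit states are equal or $\epsilon$-far in trace norm by Pauli measurements that may be adaptive, nondestructive and joint on all the copies. Up to logarithmic factors, Clifford circuits with unlimited quantum memory therefore do no better than single-copy measurements. Every tester that comes close to the optimal $\Theta(2^n/\epsilon^2)$ copies needs exponentially many non-Clifford gates.

## 1. Introduction

Checking a quantum device often comes down to comparing two sources of states [1]. One way is to learn both states, which costs $\Theta(d^2/\epsilon^2)$ copies in dimension $d=2^n$ [2]. Quantum identity testing asks only whether they are equal or $\epsilon$-far. Like closeness testing of distributions [3, 4], it is much cheaper than learning.

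The cost depends on the measurements available. With arbitrary joint measurements it is $\Theta(d/\epsilon^2)$ [5, 6]. With arbitrary adaptive measurements of one copy at a time, comparison with $I/d$ takes $\Theta(d^{3/2}/\epsilon^2)$ copies [7, 8]. Wadhwa and Chen [9] study nonadaptive measurements on a bounded number of copies, with lower bounds for $\epsilon$ exponentially small in $n$.

The optimal testers measure observables from the representation theory of the symmetric group, which are hard to implement. Yu [10] asked what Pauli measurements can do instead, and showed that $\tilde\Theta(d^2/\epsilon^2)$ copies are needed when each copy yields one Pauli outcome. Liu and Acharya [11] extended this to general measurements with few outcomes. Acharya, Dharmavarapu, Liu and Yu [12] showed that comparison with $I/d$ takes $\tilde\Theta(10^{n/2}/\epsilon^2)$ copies when every qubit is measured in a Pauli basis.

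All of these restricted lower bounds limit how many copies are measured together. Pauli measurements need not obey such a limit. A stabilizer-code quantum computer can store many copies and measure Pauli operators across all of them; its costly resource is the non-Clifford gate, or "magic". Joint Pauli measurements can also be very powerful. The Bell measurement is one, and it gives exponential savings over all single-copy strategies for purity testing and for estimating Pauli expectations [13].

We therefore ask how well Pauli measurements test identity once every other restriction is removed.

### 1.1 Our results

**Problem 1.** Given $\epsilon>0$ and $N$ copies each of unknown $n$-qubit states $\rho$ and $\sigma$, answer "Yes" if $\rho=\sigma$ and "No" if $\|\rho-\sigma\|_1>\epsilon$, with probability at least $2/3$.

A *Pauli protocol* holds all the copies and any number of ancillas in state $|0\rangle$. It may measure any Pauli operator on all its qubits and keep the post-measurement state. It may also apply Clifford gates and discard qubits. It runs for any finite number of steps, and each step may depend on random coins and all earlier outcomes. This is Pauli-based computation [14] without magic states, or equivalently the class of stabilizer operations. A protocol *with $t$ non-Clifford gates* may in addition apply up to $t$ arbitrary single-qubit gates in each run.

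Write $d=2^n$ and $\ell=\log(d/\epsilon)$. A tilde hides powers of $\ell$, and $c,\epsilon_0$ are positive absolute constants.

**Theorem 1.** *For $0<\epsilon\le\epsilon_0$, the sample complexity of Problem 1 for Pauli protocols is $\tilde\Theta(d^{3/2}/\epsilon^2)$. More precisely:*

*(a) $O(n^3d^{3/2}/\epsilon^2)$ copies suffice, measured one at a time.*

*(b) At least $c\,d^{3/2}/(\epsilon^2\ell^{10})$ copies are necessary, even with $t\le c\sqrt d/(\epsilon\ell^{11})$ non-Clifford gates.*

At inverse-polynomial precision we obtain a tradeoff between copies and gates.

**Theorem 2.** *Let $0<\epsilon\le cn^{-6}$. A protocol that solves Problem 1 with $N$ copies and $t$ non-Clifford gates satisfies*
$$N\Big(\frac Nd+t\Big)\ge \frac{c\,d^2}{\epsilon^4\ell^{24}}.$$
*In particular, a tester using $\tilde O(d/\epsilon^2)$ copies needs $\tilde\Omega(d/\epsilon^2)$ non-Clifford gates.*

Both lower bounds hold for $\sigma=I/d$. To our knowledge, the best previous lower bound for Pauli protocols was the unrestricted $\Omega(d/\epsilon^2)$ of [5]. Magic-free measurements have been studied for state discrimination in [15, 16]. We have not optimized the logarithms, and we do not claim that the tradeoff is tight for large $t$.

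The proof has three parts.

1. If all but a random $1/\mathrm{polylog}\,N$ fraction of the copies are erased, the measurement operators of any Pauli protocol split into products over clusters of $O(\log N)$ copies.
2. Such product measurements see only a small part of the variance of the sum of swaps, which is the observable behind the optimal tester of [6].
3. Erasure shrinks trace distance. To reach constant $\epsilon$, we build the hard state from random stabilizer states, one at a time, and absorb those already added into the protocol.

The first part recalls Aharonov's percolation argument for noisy circuits [17], although here there is no geometry and no noise after the input. It uses the Park–Pham theorem [18], after a contraction step similar in spirit to the strength decomposition of Benczúr and Karger [19].

## 2. Preliminaries

We write $\log$ for the binary logarithm, and $\lesssim$ hides an absolute constant. A $p$-random set contains each element independently with probability $p$. A POVM is a family of positive semidefinite *effects* summing to $I$. Pure states are identified with their projectors.

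Sums over $P$ range over $\{\sigma_I,\sigma_X,\sigma_Y,\sigma_Z\}^{\otimes n}$. We write $S_{ij}$ for the swap of copies $i$ and $j$, and $P_i$ for $P$ acting on copy $i$. We use
$$\sum_P P\otimes P=dS_{12},\qquad \sum_P \operatorname{tr}(PA)P=dA,\qquad \sum_P PAP=d\operatorname{tr}(A)I .$$

A uniformly random pure stabilizer state $\phi$ is a 3-design [20]. That is, for $k\le3$,
$$\mathbb E\,\phi^{\otimes k}=\frac{\sum_\pi\pi}{d(d+1)\cdots(d+k-1)},\tag{1}$$
where $\pi$ runs over the permutations of the $k$ factors.

Pauli strings modulo phases form a vector space over $\mathbb F_2$, on which commutation is an alternating form. For an operator $M$, let $V$ be the span of the strings that occur in its Pauli expansion. The *commutation rank* of $M$ is the rank of the form on $V$, namely $\dim V-\dim(V\cap V^\perp)$. It is a relative of the stabilizer nullity of [21].

**Observation 1.** *For a protocol with $t$ non-Clifford gates, the effect of each complete transcript, including the coins, has commutation rank at most $4t$.*

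*Proof.* Build the effect backwards from $I$. Clifford gates and discards preserve the rank. Measuring a string $P$ replaces $M$ by $\Pi M\Pi$ with $\Pi=(I\pm P)/2$. The new strings lie in $(V\cap P^\perp)+\langle P\rangle$. Since $P$ commutes with this whole space, the rank does not increase. Preparing an ancilla is the case $P=\sigma_Z$, followed by deleting a factor $|0\rangle\langle0|$. A single-qubit gate adds at most two vectors to $V$, and each raises the rank by at most 2. ∎

We use the following form of the Park–Pham theorem.

**Theorem (Park and Pham [18]).** *There is an absolute constant $K\ge1$ with the following property. Let $\mathcal A$ be an upward-closed family of subsets of a set of size at most $N$, where $N\ge2$. Suppose a $p$-random set lies in $\mathcal A$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal A$ contains a member of $\mathcal G$, and*
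$$\sum_{A\in\mathcal G}\Big(\frac{p}{K\log N}\Big)^{|A|}\le\frac12 .$$

Finally, for small enough $\epsilon$, any tester for Problem 1 needs $\Omega(d/\epsilon^2)$ copies, even when $\sigma=I/d$ [5].

## 3. Quantum Identity Testing

### 3.1 Upper bound

We apply the multiscale sampling of [10], a form of Levin's work investment strategy, to stabilizer bases. Two classical tools are needed, for distributions $p,q$ on $d$ points:

- $O(\sqrt d)$ samples estimate $\|p\|_2$ within a factor 2 [22].
- Given $\nu\ge\max(\|p\|_2,\|q\|_2)$, $O(\nu/\eta^2)$ samples distinguish $p=q$ from $\|p-q\|_2\ge\eta$ [4].

The nonidentity Paulis split into $d+1$ maximal commuting classes [23]. Measuring generators of class $j$ on $\rho$ or on $\sigma$ samples a distribution $p_j$ or $q_j$. By Parseval,
$$\sum_j\|p_j-q_j\|_2^2=\|\rho-\sigma\|_2^2,\qquad \sum_j\big(\|p_j\|_2^2+\|q_j\|_2^2\big)\le4 .$$

> **Algorithm 1.** For $k=0,\dots,n$, set $\eta_k^2=\epsilon^2/(2^{k+1}d(n+2))$ and draw $\lceil3(d+1)/2^k\rceil$ uniformly random classes. For each drawn class $j$, estimate $\|p_j\|_2$ and $\|q_j\|_2$, then test $p_j=q_j$ against $\|p_j-q_j\|_2\ge\eta_k$. Answer "No" if some test rejects, and "Yes" otherwise.

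There are $O(d)$ subroutine calls. Repeating each $O(n)$ times makes all of them correct with probability $0.99$.

Suppose $\|\rho-\sigma\|_1>\epsilon$. The numbers $\|p_j-q_j\|_2^2$ then sum to more than $\epsilon^2/d$. Since $\sum_{i\le d+1}1/i\le n+2$, for some $i$ the $i$-th largest exceeds $\epsilon^2/(id(n+2))$. Choose $k$ with $2^k\le i<2^{k+1}$. At least $2^k$ classes have distance at least $\eta_k$, and one of them is drawn with probability at least $1-e^{-3}$.

The average of $\|p_j\|_2+\|q_j\|_2$ is $O(d^{-1/2})$. With correct norm estimates, the expected cost of round $k$ is therefore
$$O\Big(\frac d{2^k}\cdot n\cdot\Big(\sqrt d+\frac1{\sqrt d\,\eta_k^2}\Big)\Big)=O\Big(\frac{n^2d^{3/2}}{\epsilon^2}\Big).$$
Stop the algorithm at a large constant times $n^3d^{3/2}/\epsilon^2$ copies. Markov's inequality then gives Theorem 1(a).

### 3.2 Lower bound

We take $\sigma=I/d$. A protocol can prepare this state itself, so its only input is $\rho^{\otimes N}$. From now on $N\ge d$, and
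$$m=\lceil3\log N\rceil+1,\qquad \delta=\frac{c_0}{\log^4N},\qquad b=8tm,$$
where $c_0$ is a small absolute constant.

#### Random subsets of a family of subspaces

**Lemma 1.** *Let $E=E_1+\dots+E_N$ be a vector space over $\mathbb F_2$ with $\dim E_i\le2n$, and let $D\subseteq E$ be a subspace of dimension at most $r$. Write $E_T=\sum_{i\in T}E_i$. There is a family of "good" sets $T\subseteq[N]$, closed under taking subsets, with the following properties.*

*(i) A $2\delta$-random set is good with probability at least $1-N^{-2}$.*

*(ii) Each good $T$ can be partitioned into a set $B$ of size at most $2rm$ and clusters of size at most $m$, so that for every cluster $C$ and all $v_i\in E_i$,*
$$\sum_{i\in T}v_i\in D\quad\Longrightarrow\quad\sum_{i\in C}v_i\in E_{[N]\setminus T}.$$

*Proof.* Put
$$\lambda=\frac1{12nm},\qquad J=\Big\lceil\frac{\ln(4nN^3)}\lambda\Big\rceil,\qquad p=\frac1{2J},\qquad p_0=\frac p{K\log N}.$$
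Since $n\le\log N$, we have $2\delta\le p_0/2$ when $c_0$ is small.

For a subspace $H$, let $\gamma(H)=\mathbb E\dim(H\cap E_W)$, where $W$ is $p$-random. Choose $F$ to maximize $\gamma(H)-\lambda\dim H$ over all $H$. Then choose $F'$ to maximize $\gamma(H)-2\lambda\dim H$ over $H\supseteq F+D$.

Let $s=\dim(F'/F)$. Maximality of $F$ gives $\gamma(F')-\gamma(F)\le\lambda s$. Comparing $F'$ with $F+D$ gives $\gamma(F')-\gamma(F)\ge2\lambda(s-r)$. Hence
$$\dim(F'/F)\le2r.\tag{2}$$
Let $T$ be $2\delta$-random.

*The complement of $T$ spans $F$.* For $H\subseteq F$, replacing $H$ by $H+(F\cap E_W)$ raises its expected dimension by
$$\gamma(F)-\gamma(H)\ge\lambda\dim(F/H).$$
Start from $H=0$ and do this with $J$ independent copies of $W$. The expected remaining codimension is at most $(1-\lambda)^J2nN\le N^{-2}/2$. The union of these sets has density at most $1/2$, while $[N]\setminus T$ has density at least $1/2$. So, except with probability $N^{-2}/2$,
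$$F\subseteq E_{[N]\setminus T}.\tag{3}$$

*Clusters are small.* For $|C|\le m$, let $\mathcal A_C$ consist of the sets $W\subseteq[N]\setminus C$ such that
$$E_C\cap(E_W+F)\not\subseteq F\qquad\text{or}\qquad E_C\cap(E_W+F')\not\subseteq F'.$$
The first event forces $\dim((F+E_C)\cap E_W)>\dim(F\cap E_W)$. For $p$-random $W$, its probability is thus at most
$$\gamma(F+E_C)-\gamma(F)\le2nm\lambda.$$
Likewise the second event has probability at most $4nm\lambda$. The total is at most $1/2$. The Park–Pham theorem gives a cover $\mathcal G_C$ of $\mathcal A_C$ with $\sum_{A\in\mathcal G_C}p_0^{|A|}\le1/2$. Its members are nonempty and disjoint from $C$.

A *chain* starts from a singleton $C_0$ and sets $C_j=C_{j-1}\cup A_j$ with $A_j\in\mathcal G_{C_{j-1}}$. It is *long* if it reaches a set of size greater than $m$, where it stops. A long chain with $k$ steps lies in $T$ with probability at most $2^{-m}\prod_{j\le k}p_0^{|A_j|}$. Summing over $A_k,\dots,A_1,C_0$ in this order gives
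$$\Pr[T\text{ contains a long chain}]\le N2^{-m}\sum_{k\ge1}2^{-k}\le N^{-2}/2.$$

Call $T$ good if it satisfies (3) and contains no long chain. Both conditions pass to subsets, and (i) follows.

*The partition.* Let $T$ be good. Say that $C\subseteq T$ *splits off* if, for both $G=F$ and $G=F'$ and all $v_i\in E_i$,
$$\sum_{i\in T}v_i\in G\quad\Longrightarrow\quad\sum_{i\in C}v_i\in G .$$
From any $i\in T$, extend a chain inside $T$ for as long as $T\setminus C_j\in\mathcal A_{C_j}$. The process ends at a set of size at most $m$ that contains $i$ and splits off. The sets that split off are closed under intersections and under complements in $T$. Their atoms therefore partition $T$ into sets of size at most $m$ that split off.

Let $B$ be the union of the atoms $C$ with $E_C\cap F'\not\subseteq F$. Choose a vector of $(E_C\cap F')\setminus F$ for each such atom. These vectors are independent modulo $F$, because the atoms split off. By (2) there are at most $2r$ of them, so $|B|\le2rm$.

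The other atoms are the clusters. If $\sum_{i\in T}v_i\in D\subseteq F'$, then for each cluster $\sum_{i\in C}v_i\in E_C\cap F'\subseteq F$. Now apply (3). ∎

#### Pauli protocols after erasure

Call a rank-one effect *regular* if it is proportional to a pure state $\psi_B\otimes\bigotimes_C\psi_C$, where $B$ and the clusters $C$ partition $[N]$, $|B|\le b$, $|C|\le m$, and each $\psi_C$ is a stabilizer state. The partition may depend on the effect.

**Proposition 2.** *For every protocol on $N$ copies with $t$ non-Clifford gates, there is a rank-one POVM $\{\Lambda_x\}$ with two properties.*

*(i) For every state $\tau$, a fixed function of its outcome on $\tau^{\otimes N}$ is distributed as the protocol's transcript on $((1-\delta)I/d+\delta\tau)^{\otimes N}$.*

*(ii) If $\tau\preceq2I/d$, its outcome is regular with probability at least $1-N^{-2}$.*

*Proof.* For a transcript effect $M$ and $T\subseteq[N]$, put
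$$M_T=\delta^{|T|}(1-\delta)^{N-|T|}\,\operatorname{tr}_{T^c}(M)\otimes(I/d)^{\otimes T^c}.$$
Over all $M$ and $T$, these operators form a POVM satisfying (i). We refine it to rank one.

Fix $M$. Let $V$ be the span of its Pauli strings and let $V_0=V\cap V^\perp$. Apply Lemma 1 with $E=\mathbb F_2^{2nN}/V_0$, with $E_i$ the image of the strings on copy $i$, and with $D=V/V_0$. Observation 1 allows $r=4t$.

Let $T$ be good, and let $V_T$ be the set of strings in $V$ supported on $T$. Only these occur in $M_T$. For $u\in V_T$ and a cluster $C$, Lemma 1 writes the restriction $u_C$ as an element of $V_0$ plus a string supported on $T^c$. Both commute with every $u'\in V_T$. Hence $u_C$ commutes with $u'_C$.

Extend $\{u_C:u\in V_T\}$ to a maximal commuting set on each cluster. Then $M_T$ is block diagonal in the product of the resulting stabilizer bases, with positive blocks on $B$. Diagonalize these blocks, and use the computational basis on each copy in $T^c$. This writes $M_T$ as a sum of regular effects. For the other sets $T$, use any spectral decomposition.

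For (ii), let $\mu(T)=\operatorname{tr}(M_T\tau^{\otimes N})$. Since $M\succeq0$ and $\tau\preceq2I/d$,
$$\mu(T\cup\{i\})\le\frac{2\delta}{1-\delta}\,\mu(T)\qquad(i\notin T).$$
Given the transcript and the status of all other indices, $i$ therefore lies in $T$ with probability at most $2\delta$. Revealing the indices in turn couples $T$, conditioned on the transcript, inside a $2\delta$-random set. Good sets are closed under taking subsets, so (ii) follows. ∎

#### The sum of swaps

Fix a full-rank state $\tau\preceq2I/d$ and measure $\tau^{\otimes N}$ with $\{\Lambda_x\}$. To the outcome $x$ attach the pure state
$$\psi=\frac{\sqrt\tau^{\otimes N}\Lambda_x\sqrt\tau^{\otimes N}}{\operatorname{tr}(\Lambda_x\tau^{\otimes N})},\qquad\text{so that}\qquad\mathbb E_x\psi=\tau^{\otimes N}.$$
For irregular outcomes set $B=[N]$. Then $\psi$ is always a product over $B$ and the clusters, and $\mathbb E_x|B|\le b+1$.

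Write $\langle\cdot\rangle$ for expectation in $\psi$, and $\psi_i,\psi_{ij}$ for its marginals. With $\tau_i$ denoting $\tau$ acting on copy $i$, define
$$\Sigma_A=\sum_{i\in A}\psi_i,\qquad\Sigma=\Sigma_{[N]},\qquad O=\sum_{i<j}O_{ij},\qquad O_{ij}=S_{ij}-\tau_i-\tau_j+\operatorname{tr}\tau^2 .$$
Here $\Sigma_A$ is a $d\times d$ matrix.

**Lemma 3.** *We have*

*(a) $\mathbb E_x\operatorname{tr}\Sigma^2\le N^2\operatorname{tr}\tau^2+2mN+d(b+1)$;*

*(b) $\mathbb E_x\langle O\rangle^2\lesssim m^3N(N/d+b)$.*

*Proof.* (a) For any set $A$ of copies,
$$\sum_P\operatorname{Var}_\psi\Big(\sum_{i\in A}P_i\Big)=|A|d^2+d\sum_{i\ne j\in A}\langle S_{ij}\rangle-d\operatorname{tr}\Sigma_A^2 .$$
For a cluster $C$ this is at least $|C|d^2-2dm|C|$. For $B$ it is nonnegative. Variances add over tensor factors, so
$$\operatorname{tr}\Sigma^2\le\sum_{i\ne j}\langle S_{ij}\rangle+2mN+d|B|.$$
Now average over $x$.

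(b) Since $\operatorname{tr}_j(\tau_jO_{ij})=0$, distinct terms of $O$ are orthogonal under $\tau^{\otimes N}$. Thus
$$\mathbb E_x\langle O^2\rangle=\binom N2\big(1-2\operatorname{tr}\tau^3+(\operatorname{tr}\tau^2)^2\big)\le\binom N2.\tag{4}$$
We show that $\operatorname{Var}_\psi O$ accounts for nearly all of this.

For distinct clusters $C,C'$, let $\Pi_{CC'}$ act as $(I-\psi_C)\otimes(I-\psi_{C'})$ on these two clusters, and as the projector onto $\psi$ on the rest. These projectors are orthogonal to each other and to $\psi$. Hence
$$\operatorname{Var}_\psi O\ge\sum_{\{C,C'\}}\|\Pi_{CC'}O|\psi\rangle\|^2.$$
The only terms of $O$ that survive $\Pi_{CC'}$ are those of $W=\sum_{i\in C,k\in C'}S_{ik}$. So
$$\|\Pi_{CC'}O|\psi\rangle\|^2\ge\langle W^2\rangle-\|\psi_CW|\psi\rangle\|^2-\|\psi_{C'}W|\psi\rangle\|^2 .$$

Put $h=\operatorname{tr}(\Sigma_C\Sigma_{C'})$. We have $\|\psi_CS_{ik}|\psi\rangle\|^2=\operatorname{tr}(\psi_i^2\psi_k)\le\operatorname{tr}(\psi_i\psi_k)$. By Cauchy–Schwarz, each subtracted term is at most $m^2h$.

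Next expand $\langle W^2\rangle=\sum\langle S_{ik}S_{jl}\rangle$ over $i,j\in C$ and $k,l\in C'$.

- The terms with $i=j$ and $k=l$ sum to $|C||C'|$.
- A term with $i\ne j$ and $k\ne l$ equals $\operatorname{tr}(\psi_{ij}\psi_{kl})\ge0$.
- A term with $i\ne j$ and $k=l$ has modulus
$$\big|\operatorname{tr}\big[\psi_{ij}(I\otimes\sqrt{\psi_k})S_{12}(\sqrt{\psi_k}\otimes I)\big]\big|\le\sqrt{\operatorname{tr}(\psi_i\psi_k)\operatorname{tr}(\psi_j\psi_k)}.$$
These moduli sum to at most $mh$. The case $i=j$, $k\ne l$ is symmetric.

Thus $\|\Pi_{CC'}O|\psi\rangle\|^2\ge|C||C'|-4m^2h$. Summing over pairs of clusters,
$$\operatorname{Var}_\psi O\ge\binom N2-N|B|-Nm-2m^2\operatorname{tr}\Sigma^2 .$$
Average over $x$ and subtract from (4). The claim follows from (a), $\operatorname{tr}\tau^2\le2/d$ and $N\ge d$. ∎

#### Adding one random stabilizer state

Let $\phi$ be a uniformly random pure stabilizer state. It is not a 4-design, but the fourth moments we need reduce to (1).

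**Lemma 4.** *Let $\chi$ be a mixture of stabilizer states and put $a=d\operatorname{tr}(\chi\phi)$. Let $\omega$ be a two-copy state and let $Z$ be Hermitian and traceless. Then*
$$\mathbb E_\phi\big[a^2d^2\operatorname{tr}(\omega\phi^{\otimes2})\big]\lesssim1,\qquad \mathbb E_\phi\big[a^2d^2\operatorname{tr}(Z\phi)^2\big]\lesssim\zeta(Z),$$
*where $\zeta(Z)=\|Z\|_2^2+\max_P\operatorname{tr}(PZ)^2$.*

*Proof.* By convexity we may take $\chi$ pure, with signed stabilizer group $\mathcal S$. The character sum $a=\sum_{P\in\mathcal S}\operatorname{tr}(P\phi)$ is either zero or the number of $P\in\mathcal S$ fixing $\phi$. Therefore
$$a^2=a\sum_{P\in\mathcal S}\mathbf 1[P\phi=\phi].$$
For $P\ne I$, the event $P\phi=\phi$ has probability $1/(2d+2)$. So these probabilities sum to at most $3/2$ over $\mathcal S$.

Conditioned on $P\phi=\phi$, the state $\phi$ is a uniform stabilizer state in the range of $\Pi=(I+P)/2$, which has dimension at least $d/2$. The remaining expression is cubic in $\phi$, so (1) applies in this range. It gives six permutation terms with coefficient at most 8. In the first case each term has modulus at most 1. In the second, each has modulus at most $\max(|\operatorname{tr}\Pi Z|,\|Z\|_2)^2\le\zeta(Z)$. ∎

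**Lemma 5.** *Consider a protocol with $t$ non-Clifford gates, where $b\le\min(N/d,\sqrt N)$. Let $0<\beta\le\delta/2$, and put $g=\beta/(\delta-\beta)$ and $\xi=gm^2N/\sqrt d$. The total variation distance between the transcripts on $(I/d)^{\otimes N}$ and on $\mathbb E_\phi((1-\beta)I/d+\beta\phi)^{\otimes N}$ is at most*
$$N^{-2}+O\big(g\xi+g(1+gd)\xi^2+g^2b^2\big).$$

*Proof.* Note that $g\le1$. By Proposition 2, it suffices to compare the outcomes of $\{\Lambda_x\}$ on copies of $I/d$ and on copies of $(I+gd\phi)/(d(1+g))$. Draw $x$ and $\psi$ with $\tau=I/d$. The likelihood ratio is
$$L=(1+g)^{-N}\big\langle(I+gd\phi)^{\otimes N}\big\rangle,$$
and the distance is at most $\mathbb E_x(1-\mathbb E_\phi L)_+$. Irregular outcomes contribute at most $N^{-2}$. Fix a regular outcome.

*A pointwise bound.* Let $N'=N-|B|$ and define
$$a_i=d\operatorname{tr}(\psi_i\phi),\qquad a_A=\sum_{i\in A}a_i,\qquad z_C=\sum_{i<j\in C}d^2\operatorname{tr}(\psi_{ij}\phi^{\otimes2}),$$
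$$Z=\sum_{i\notin B}(\psi_i-I/d),\qquad U=gd\operatorname{tr}(Z\phi),$$
$$v=\frac{g^2}2\sum_Ca_C^2+\frac{g^3N'}3+g|B|,\qquad w=g^2\Big(\frac{N'}2+\sum_Cz_C\Big)+ga_B .$$
Every term in the expansion of $(I+gd\phi)^{\otimes A}$ is positive semidefinite. Drop the higher terms, and use $s-s^2/2\le\ln(1+s)\le\min(s,\,s-s^2/2+s^3/3)$ for $s\ge0$. This gives
$$\begin{aligned}
L&\ge(1+g)^{-N}(1+ga_B)\prod_C(1+ga_C+g^2z_C)\\
&\ge e^{U-v}\Big(1+\frac{g^2N'}2+ga_B+g^2\sum_Cz_Ce^{-ga_C}\Big)\\
&\ge e^{U-v}+w(1+U-v)-g^3\sum_Cz_Ca_C .
\end{aligned}$$

Let $f=1+U+U^2/2+U^3/6$ and $h=1+U+U^2>0$. We claim that $e^{U-v}\ge f-vh$.

If $e^U\le h$, this follows from $e^{U-v}\ge e^U(1-v)$ and $e^U\ge f$. Otherwise $U>\ln h$. Since $e^{U-v}\ge h(1+U-v-\ln h)$, it is enough that $h(1+U-\ln h)\ge f$. For $U\le3$ this holds because $h\ge f$. For $U>3$ we have $\ln h\le2\ln(1+U)\le1+2U/3$, and
$$hU/3-f=(U-3)(U^2+2U+2)/6\ge0.$$

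The claim follows, and so
$$L-1\ge U+\frac{U^2}2+\frac{U^3}6+(w-v)(1+U)-g^3\sum_Cz_Ca_C-v(U^2+w).\tag{5}$$
With $Q=\sum_C(z_C-a_C^2/2)$, we have
$$w-v=g(a_B-|B|)+g^2(Q+N'/2)-g^3N'/3.$$
We now average (5) over $\phi$. The first-order terms $U$ and $g(a_B-|B|)$ have mean zero.

*Second order.* Let $y_{ij}=\operatorname{tr}(\psi_{ij}(d\phi-I)^{\otimes2})$. It equals $(a_i-1)(a_j-1)$ when $i$ and $j$ lie in different parts. Expanding gives
$$\frac{U^2}2+g^2\Big(Q+\frac{N'}2\Big)+g(a_B-|B|)U=g^2\sum_{i<j,\ \{i,j\}\not\subseteq B}y_{ij}-gU .$$
By (1), $\mathbb E_\phi y_{ij}=\frac d{d+1}\langle O_{ij}\rangle$. These terms therefore contribute at least
$$-g^2\big(|\langle O\rangle|+b^2\big).\tag{6}$$

*Third order.* Apart from constant multiples of $U$, these terms are
$$U^3/6+g^2QU-g^3N'/3-g^3\sum_Cz_Ca_C.$$
The last two have mean $-O(g^3m^2N)$ by (1). Put
$$\kappa=\frac{d^2}{(d+1)(d+2)}\in[1/3,1],\qquad G=\sum_{i\notin B}\operatorname{tr}(\psi_iZ^2)\ge0.$$
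By (1),
$$\mathbb E_\phi U^3=2\kappa g^3\operatorname{tr}Z^3=2\kappa g^3\Big(G-\frac{N'}d\|Z\|_2^2\Big).$$
For a two-copy state $\omega$ with marginals $\omega_1,\omega_2$, (1) also gives
$$\mathbb E_\phi\big[d^2\operatorname{tr}(\omega\phi^{\otimes2})\,U\big]=\kappa g\operatorname{tr}\big[\omega(I+S_{12})(Z\otimes I+I\otimes Z)\big].$$
Its modulus is at most $2g\sum_{k=1,2}\sqrt{\operatorname{tr}(\omega_kZ^2)}$.

Apply this to $\omega=\psi_{ij}$ and $\omega=\psi_i\otimes\psi_j$ within each cluster. Each index occurs $O(m)$ times, so Cauchy–Schwarz gives $|\mathbb E_\phi QU|\lesssim gm\sqrt{NG}$. The positive part of the cubic term absorbs this, since $G/9-O(m\sqrt{NG})\ge-O(m^2N)$. The third-order contribution is thus at least
$$-O(g^3)\Big(m^2N+\frac Nd\|Z\|_2^2\Big).\tag{7}$$

*The remainder.* For $i\notin B$, the state $\psi_i$ is a marginal of a stabilizer state, and so is a mixture of stabilizer states. Also $\sum_Ca_C^2\le m\sum_{i\notin B}a_i^2$. Lemma 4 and (1) give
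$$\mathbb E_\phi\,v(U^2+w)\lesssim(g^2mN+gb)\big(g^2\zeta(Z)+g^2mN+gb\big).\tag{8}$$

*Averaging over outcomes.* Lemma 3 and $b\le N/d$ give
$$\mathbb E_x|\langle O\rangle|\lesssim m^2N/\sqrt d,\qquad \mathbb E_x\|\Sigma-NI/d\|_2^2\lesssim mN.$$
For $P\ne I$, Jensen's inequality gives
$$\mathbb E_xe^{s\operatorname{tr}(P\Sigma)}\le\mathbb E_x\langle e^{s\sum_iP_i}\rangle=(\cosh s)^N.$$
Hence $\mathbb E_x\max_{P\ne I}\operatorname{tr}(P\Sigma)^2\lesssim nN\le mN$.

On regular outcomes, $Z$ differs from $\Sigma-NI/d$ by at most $2b\le2\sqrt N$ in trace norm. So $\mathbb E_x[\zeta(Z)\mathbf 1_{\rm regular}]\lesssim mN$. The losses (6)–(8) therefore average to
$$O\Big(\frac{g^2m^2N}{\sqrt d}+\frac{g^3m^2N^2}d+g^4m^2N^2+g^2b^2\Big),$$
which is within the stated bound. ∎

#### Proof of Theorem 1(b)

Let $R=\lfloor c_1d/\epsilon^2\rfloor$. Take $c_1<51^{-2}$ small enough that every tester needs at least $R$ copies [5], and take $\epsilon_0$ small enough that $R\ge d$.

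Suppose a tester uses at most $c_2R\sqrt d/\ell^{10}$ copies, where $c_2$ is a small constant. Adding unused copies, we may assume
$$N=\lfloor c_2R\sqrt d/\ell^{10}\rfloor\ge R.$$
In particular $\sqrt d\ge\ell^{10}/c_2$ is large, $m=\Theta(\ell)$ and $\delta=\Theta(\ell^{-4})$. If $c$ is small compared with $c_1c_2$, the assumption on $t$ gives
$$b\le\min(N/d,\sqrt N),\qquad b^2\le c_2R\delta^2.$$

Draw independent uniform stabilizer states $\phi_1,\dots,\phi_R$, and put
$$h_j=\phi_j-\frac Id,\qquad\rho_j=\frac Id+\frac{h_1+\dots+h_j}{2R}.$$

*The state $\rho_R$ is far from $I/d$.* Let $H=\sum_jh_j$. By (1), the variables $\operatorname{tr}(h_jh_k)$ for $j<k$ are centered and uncorrelated, with variance at most $d^{-2}$. So $\operatorname{tr}H^2$ has mean $R(1-1/d)$ and variance at most $2R^2/d^2$.

Also $\mathbb Eh_j^2\preceq I/d$ and $|\operatorname{tr}(h_jh_kh_jh_k)|\le\operatorname{tr}(h_j^2h_k^2)$, which give
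$$\mathbb E\operatorname{tr}H^4\le R+3R^2/d\le4R^2/d.$$
With probability at least $0.9$, both $\operatorname{tr}H^2\ge R/2$ and $\operatorname{tr}H^4\le80R^2/d$ hold. Hölder's inequality then yields
$$\|\rho_R-I/d\|_1\ge\frac{(\operatorname{tr}H^2)^{3/2}}{2R(\operatorname{tr}H^4)^{1/2}}\ge\frac1{51}\sqrt{\frac dR}>\epsilon .$$
The average probability of "No" must therefore rise by at least $0.6-1/3>1/4$ from $\rho_0$ to $\rho_R$.

*Each step is nearly invisible.* Fix $\phi_1,\dots,\phi_{j-1}$, and let
$$\rho'=\frac{\phi_1+\dots+\phi_{j-1}+(R-j+1)I/d}R .$$
A Pauli protocol can prepare $\rho'$. Consider the protocol that independently replaces each input copy by $\rho'$ with probability $1/2$, and then runs the tester. It has $t$ non-Clifford gates and does not depend on $\phi_j$. The replacement maps $I/d$ to $\rho_{j-1}$, and maps $(1-1/R)I/d+\phi_j/R$ to $\rho_j$.

Lemma 5 applies with $\beta=1/R\le\delta/2$. Here $g\le2/(R\delta)$, $gd\le2/\delta$ and $\xi\lesssim c_2\delta$. Over the $R$ steps, the probability of "No" changes by at most
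$$\frac R{N^2}+O\Big(\frac\xi\delta+\frac{\xi^2}{\delta^2}+\frac{b^2}{R\delta^2}\Big)=O(c_2).$$
For small $c_2$ this is below $1/4$, a contradiction. ∎

### 3.3 Copies against non-Clifford gates

We prove Theorem 2 by combining Lemma 3 with a minimum principle. By [5] we have $N\ge d$. We may assume $N\le d^2/\epsilon^2$, since otherwise there is nothing to prove. Thus $m\lesssim\ell$ and $1/\delta\lesssim\ell^4$.

Write $\tau=(I+\Delta)/d$, with $\Delta$ Hermitian, traceless and $\|\Delta\|_\infty\le1/4$. Let $A(\tau)$ be the probability of "No" on copies of $(I+\delta\Delta)/d$. Define
$$Y_P=P-\operatorname{tr}(\tau P)I,\qquad X_P=\sqrt\tau\,Y_P\sqrt\tau,\qquad\mathcal Lf(\tau)=\sum_P\frac{\partial^2}{\partial s^2}f(\tau+sX_P)\Big|_{s=0}.$$
Each $X_P$ is traceless, and $\sum_PY_P\otimes Y_P=d\,O_{12}$. Proposition 2 and Lemma 3(b) give
$$|\mathcal LA|=2d\,\big|\mathbb E_x[\mathbf 1_{\rm No}\langle O\rangle]\big|\lesssim dm^2\sqrt{N(N/d+t)}.\tag{9}$$
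The eigenvalues of $d\tau$ lie in $[3/4,5/4]$ and $d\ge2$, so
$$\frac I8\preceq\sum_PX_P^2=d\tau\big(I-2\tau^2+\operatorname{tr}(\tau^2)\tau\big)\preceq3I .$$

Let $f_j=\operatorname{tr}(\Delta^j)/d$, and let $k\in\{n+2,n+3\}$ be even. For Hermitian $X$, the AM–GM inequality in an eigenbasis of $\Delta$ gives
$$\operatorname{tr}(\Delta^jX\Delta^{k-2-j}X)\le\operatorname{tr}(\Delta^{k-2}X^2)\qquad(0\le j\le k-2).$$
Consequently
$$\mathcal Lf_2\ge d^2/4,\qquad\mathcal Lf_k\le3k^2d^2f_{k-2}\le3k^2d^2f_k^{1-2/k}.\tag{10}$$

Set $\alpha=25k\epsilon/\delta$ and $\alpha'=12k\alpha$. The assumption $\epsilon\le cn^{-6}$ makes $n^2\ell^4\epsilon$ small, so $\alpha'\le1/8$. Consider the compact set
$$\Omega=\{\Delta:\ f_2\le\alpha^2,\ f_k\le\alpha'^k\}.$$
On it, $\|\Delta\|_\infty\le d^{1/k}\alpha'\le2\alpha'\le1/4$. Minimize over $\Omega$ the function
$$u=A-\frac{f_2}{6\alpha^2}+\frac{f_k}{\alpha'^k}.$$

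At $\Delta=0$ we have $u\le1/3$. Where $f_k=\alpha'^k$ we have $u\ge5/6$. Where $f_2=\alpha^2$, the input is at distance
$$\frac{\delta\|\Delta\|_1}d\ge\frac{\delta f_2}{\|\Delta\|_\infty}\ge\frac{\delta\alpha}{24k}>\epsilon$$
from $I/d$, so $A\ge2/3$ and $u\ge1/2$.

The minimum is therefore attained in the interior, where every second directional derivative is nonnegative. At that point $\mathcal Lu\ge0$, and (10) gives
$$\mathcal LA\ge\frac{d^2}{24\alpha^2}-\frac{3k^2d^2}{\alpha'^2}=\frac{d^2}{48\alpha^2}.$$
Compare this with (9). Since $\alpha\lesssim\ell^5\epsilon$ and $m\lesssim\ell$,
$$N\Big(\frac Nd+t\Big)\gtrsim\frac{d^2}{m^4\alpha^4}\gtrsim\frac{d^2}{\epsilon^4\ell^{24}}.\qquad∎$$
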